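# A short proof of asymptotic efficiency for the multiarmed bandit problem with multiple plays

Claude

*Autonomous unpublished manuscript*

*ABSTRACT*

A player chooses $m$ of $N$ arms at every stage, and the rewards of each arm depend on an unknown real parameter. Anantharam, Varaiya and Walrand found a logarithmic lower bound on the regret of uniformly good rules, and a rule that attains it. We give a short, self-contained proof of their theorem, for their rule and under their hypotheses. One pigeonhole argument shows that the leading arms are optimal at all times after a random time of finite mean. The same argument covers ties, isolated parameter values and Markovian rewards.

## 1. Introduction

We consider $N$ independent arms, of which $m$ must be played at each stage. The reward distributions come from a known one-parameter family, but the parameters are unknown. The question is how much expected reward has to be given up in order to learn them.

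Lai and Robbins [6] answered this for $m=1$. Anantharam, Varaiya and Walrand [1] did so for all $m$, with i.i.d. or Markovian rewards. Later proofs of efficiency treat Bernoulli rewards [5], or exponential families and finitely supported rewards [7], [8]. The shortest we know is that of Proutiere and Wang [9], based on [3]. It concerns a randomized rule for Bernoulli arms with distinct means, and shows, through concentration inequalities at stopping times, that the leaders are wrong a finite expected number of times. Ramdas [10] treats general i.i.d. models with $m=1$. None of these contains the theorem of [1].

The proof in [1] counts the turns given to an arm over geometric blocks of time. It has one chain of lemmas for the best arms, another for the border arms, and a further argument for ties. Both chains are repeated for isolated parameters. We also count turns, but we look for a single turn at which *no* poorly sampled arm is played. This replaces those lemmas by Step B of §5. A second simplification is a pathwise bound on the confidence statistic, which comes directly from concavity (Theorem 4.1(2)).

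The rules and statistics are those of [1], as is the proof of Theorem 4.1(1), which rests on the mixture martingales of Robbins [11]. The lower bound is the change of measure of [6], made at a fixed sample size as in Stein's lemma. Lemma 4.1 is classical [2], and we prove it by the argument of Hoffmann-Jørgensen [4]. The use of Poisson's equation in §7 is standard.

Rewards are i.i.d. in §2–6 and Markovian in §7. Together these sections prove Theorems 3.1, 5.1, 6.1 and 7.1 of both parts of [1].

## 2. Setup

An arm with parameter $\theta\in\mathbb R$ yields i.i.d. rewards $Y_1,Y_2,\dots$ with density $f(x,\theta)$ relative to a fixed measure. Their mean $\mu(\theta)$ is finite and strictly increasing in $\theta$. We assume that the Kullback–Leibler number $I(\theta,\eta)=E_\theta\log[f(Y_1,\theta)/f(Y_1,\eta)]$ satisfies
$$0<I(\theta,\eta)<\infty\ \text{ and }\ I(\theta,\eta)\text{ is continuous in }\eta,\qquad\text{for }\eta>\theta. \tag{2.1}$$
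Write
$$L_a(\theta)=\prod_{b=1}^a f(Y_b,\theta),\qquad \Lambda_a(\theta,\eta)=\log\frac{L_a(\theta)}{L_a(\eta)},\qquad \bar Y_a=\frac{Y_1+\dots+Y_a}{a}.$$

The configuration $C=(\theta_1,\dots,\theta_N)$ has its entries in a known set $\Theta\subseteq\mathbb R$. For the analysis, label the arms so that $\theta_1\ge\dots\ge\theta_N$, and put $\mu_j=\mu(\theta_j)$. Arm $j$ is *$m$-worst* if $\theta_j<\theta_m$. Let
$$\lambda=\inf\{\theta\in\Theta:\theta>\theta_m\},\qquad\inf\emptyset=\infty.$$
The *denseness condition* of [1] says that every point of $\mu(\Theta)$ is a limit of larger points of $\mu(\Theta)$. It implies $\lambda=\theta_m$.

A rule chooses $m$ distinct arms at each stage from past observations. Let $T_t(j)$ be the number of plays of arm $j$ in the first $t$ stages. Running the rule until it completes stage $t$ or asks for reward $a+1$ of arm $j$ shows that
$$\{T_t(j)\le a\}\text{ is determined by the first }a\text{ rewards of arm }j\text{ and the rewards of the other arms.} \tag{2.2}$$

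The *regret* $R_t(C)$ is $t(\mu_1+\dots+\mu_m)$ minus the expected total reward of $t$ stages. The *loss* at stage $s$ is
$$r_s=\sum_{i\le m}\mu_i-\sum_{j\text{ played at }s}\mu_j\ \ge\sum_{j\text{ played at }s}(\mu_m-\mu_j)^+. \tag{2.3}$$
The inequality follows on subtracting $\mu_m$ from every mean. By (2.2), Wald's identity applies to each arm and gives
$$R_t(C)=E_C(r_1+\dots+r_t)+O(1). \tag{2.4}$$
The $O(1)$ term is zero here and is included for §7.

A rule is *uniformly good* if $R_t(C)=o(t^\alpha)$ for all $C$ and all $\alpha>0$.

## 3. The lower bound on the regret

**Theorem 3.1 :** Assume (2.1). Let the rule be uniformly good and let $\lambda<\infty$. For every $m$-worst arm $j$ and $0<\varepsilon<1$,
$$P_C\Big\{T_t(j)\ge\frac{(1-\varepsilon)\log t}{I(\theta_j,\lambda)}\Big\}\to1.$$
Hence $\liminf E_CT_t(j)/\log t\ge1/I(\theta_j,\lambda)$, and
$$\liminf_{t\to\infty}\frac{R_t(C)}{\log t}\ge\sum_{j\ m\text{-worst}}\frac{\mu_m-\mu_j}{I(\theta_j,\lambda)}. \tag{3.1}$$

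**Proof :** By continuity, choose $\eta\in\Theta$ with $\eta>\theta_m$, and $c<1$, such that $(1-\varepsilon)I(\theta_j,\eta)<c\,I(\theta_j,\lambda)$. Let $C'$ be $C$ with $\theta_j$ changed to $\eta$. Put
$$n=\lfloor(1-\varepsilon)\log t/I(\theta_j,\lambda)\rfloor,\qquad A=\{T_t(j)\le n\}.$$

A stage that omits arm $j$ uses some arm with parameter at most $\theta_m$, so under $C'$ its loss is at least $\mu(\eta)-\mu_m>0$. On $A$ there are at least $t-n$ such stages. Since $R_t(C')=o(t^{1-c})$, we get $P_{C'}(A)=o(t^{-c})$.

By (2.2), $A$ involves only the first $n$ rewards of arm $j$. Changing their distribution gives
$$P_C(A)\le P_{\theta_j}\{\Lambda_n(\theta_j,\eta)>c\log t\}+t^cP_{C'}(A). \tag{3.2}$$
The first term tends to zero because $\Lambda_n/n\to I(\theta_j,\eta)$ in probability. Thus $P_C(A)\to0$. Letting $\varepsilon\to0$ and using (2.3) and (2.4) gives the other claims. ∎

## 4. Properties of the statistics

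A rule is *asymptotically efficient* if, for every $C$, $\limsup R_t(C)/\log t$ is at most the right side of (3.1) when $\lambda<\infty$, and $R_t(C)$ is bounded when $\lambda=\infty$. From now on we add the assumptions made in [1] for this purpose:
$$\log f(x,\theta)\text{ is concave in }\theta\text{ for every }x, \tag{4.1}$$
$$E_\theta Y_1^2<\infty\text{ for every }\theta. \tag{4.2}$$
The *last* $a$ with a given property means the supremum of such $a$, or $0$ if there is none.

**Lemma 4.1 :** Let $V_a=Z_1+\dots+Z_a$ have i.i.d. steps of mean zero and variance $\sigma^2<\infty$, and let $D_t=\max_{a\le t}|V_a|$. For $x>0$,
$$P\{D_t>3x\}\le tP\{|Z_1|>x\}+(\sigma^2t/x^2)^2. \tag{4.3}$$
For every $\varepsilon>0$, the last $a$ with $|V_a|>\varepsilon a$ has finite mean.

**Proof :** Suppose $D_t>3x$ and none of the first $t$ steps exceeds $x$ in modulus. On first leaving $[-x,x]$ the walk is within $2x$ of the origin, so it must afterwards move by more than $x$. By the strong Markov property this has probability at most $P\{D_t>x\}^2$. Kolmogorov's inequality $P\{D_t>x\}\le\sigma^2t/x^2$ now gives (4.3).

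If $|V_a|>\varepsilon a$, then $D_t>\varepsilon t/2$ for $a\le t\le2a$. Hence
$$\sup\{a:|V_a|>\varepsilon a\}\le\#\{t:D_t>\varepsilon t/2\}. \tag{4.4}$$
The right side has finite mean by (4.3) with $x=\varepsilon t/6$, since $EZ_1^2<\infty$. ∎

**Lemma 4.2 :** Let $\varepsilon>0$, $\eta>\theta$ and $0<\rho<1$. Under $P_\theta$, the following have finite mean:

(a) the last $a$ with $|\bar Y_a-\mu(\theta)|>\varepsilon$;

(b) the last $a$ with $\Lambda_a(\theta,\eta)<\rho aI(\theta,\eta)$.

**Proof :** Part (a) is immediate from Lemma 4.1. A step $X$ of $\Lambda_a$ satisfies $E_\theta e^{-X}\le1$, so $\min(X,B)$ has finite variance. Its mean exceeds $\rho I(\theta,\eta)$ for large $B$. Lemma 4.1, applied to these truncated steps after centering, gives (b). ∎

Fix a positive probability density $h$ on $(-\infty,0)$. The statistics of [1] are
$$W_a(\theta)=\int_{-\infty}^0\frac{L_a(\theta+u)}{L_a(\theta)}\,h(u)\,du,\qquad U_a(K)=\inf\{\theta:W_a(\theta)\ge K\}.$$
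By (2.1) and (4.1), the zeros of $L_a$, if any, almost surely form a left half-line, on which we set $W_a=0$. By (4.1), $W_a(\theta)$ is nondecreasing in $\theta$. Clearly $U_a(K)$ is nondecreasing in $K$.

**Theorem 4.1 :** For $K>0$ and $\eta>\theta$,

(1) $P_\theta\{U_a(K)<\theta\text{ for some }a\ge0\}\le1/K$;

(2) $\displaystyle\limsup_{K\to\infty}\frac{E_\theta\,\#\{a\ge0:U_a(K)>\eta\}}{\log K}\le\frac1{I(\theta,\eta)}$.

**Proof :** If $U_a(K)<\theta$, then $W_a(\theta)\ge K$. Under $P_\theta$, $W_a(\theta)$ is a nonnegative supermartingale starting at $1$, so it ever reaches $K$ with probability at most $1/K$. This is (1).

Fix $0<\rho<1$, write $I=I(\theta,\eta)$, and let $a$ exceed the last time in Lemma 4.2(b). For $\rho\le v\le1$, concavity gives
$$\log\frac{L_a(v\theta+(1-v)\eta)}{L_a(\eta)}\ge v\Lambda_a(\theta,\eta)\ge\rho^2aI.$$
Hence $W_a(\eta)\ge we^{\rho^2aI}$, where $w>0$ is the integral of $h$ over $[\theta-\eta,\rho(\theta-\eta)]$. But $U_a(K)>\eta$ forces $W_a(\eta)<K$, and so $a<\log(K/w)/(\rho^2I)$. The expected count in (2) is therefore at most $\log K/(\rho^2I)+O(1)$. Let $\rho\to1$. ∎

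## 5. Efficiency of the allocation rule

We recall the rule of [1, Part I, §5]. Fix $0<\delta<1/N^2$ and $p>1$, and put $K_t=t(\log t)^p$. Write $U_{ja}$ for the statistic $U_a$ of arm $j$, and extend $\mu$ to $\pm\infty$ by its limits. A fixed number $t_0\ge2$ of initial stages may be played in any way. At time $t\ge t_0$, that is, after $t$ stages, the rule proceeds as follows.

1. Arm $j$ is *well sampled* if $T_t(j)\ge\delta t$. At least $m$ arms are, since otherwise the total number of plays would be below $(m-1)t+N\delta t<mt$. Rank them by sample mean, breaking ties in any way. The top $m$ are the *leaders*. The last of these is the *weakest leader*, and its sample mean is $\mu_t^*$. Set the *bar* at $b_t=\mu_t^*$.

2. The arms take turns, in a fixed cyclic order, at being the *candidate*. The *index* of arm $j$ is $g_t(j)=\mu\big(U_{j,T_t(j)}(K_t)\big)$.

3. Stage $t+1$ plays the leaders, with one exception. If the candidate $j$ is not a leader and $g_t(j)\ge b_t$, it is played in place of the weakest leader.

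**Theorem 5.1 :** Under (2.1), (4.1), (4.2) and the denseness condition, this rule attains the bound (3.1) for every configuration.

**Proof :** Step A finds a time after which the statistics are reliable. Step B deduces that the leaders become optimal, and Step C adds up the losses.

Fix $\eta<\lambda=\theta_m$ larger than the parameter of every $m$-worst arm. Fix $0<\varepsilon<\mu_m-\mu(\eta)$ so small that unequal means among $\mu_1,\dots,\mu_N$ differ by more than $2\varepsilon$.

**Step A :** *There is a random integer $\tau\ge t_0$ of finite mean such that, at all times $s\ge\tau$, the sample mean of every well-sampled arm is within $\varepsilon$ of its mean, and $g_s(k)\ge\mu_k$ for every arm $k$.*

The first property holds once $\delta s$ exceeds the last time in Lemma 4.2(a) for each arm. For the second, consider the times $s\ge t_0$ at which $U_{ka}(K_s)<\theta_k$ for some $a$. They form an initial segment, because $K_s$ increases. By Theorem 4.1(1), its expected length is at most $\sum_{s\ge t_0}1/K_s<\infty$. This proves Step A.

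By the choice of $\varepsilon$, at all times $s\ge\tau$:

(i) the ranking of the well-sampled arms lists their true means in nonincreasing order;

(ii) if $\mu_k$ exceeds the true mean of the weakest leader, then $\mu_k>\mu_s^*+\varepsilon$, and so $g_s(k)\ge\mu_k\ge b_s$.

If the candidate is not played, then it has failed to reach the bar and the leaders are played. So (i) and (ii) give:

(iii) if the candidate $k$ at time $s$ is not played at stage $s+1$, then all $m$ arms played there have means at least $\mu_k$.

**Step B :** *At all times $t\ge\tau'=\lceil(\tau+N)/(1-N^2\delta)\rceil$, the leaders have means $\mu_1,\dots,\mu_m$, in that order.*

Fix such a $t$, and call an arm *thin* if $T_t(j)<\delta t$. Fewer than $N\delta t$ of the first $t$ stages use a thin arm.

Let $k$ be thin. It is the candidate at no fewer than $(t-\tau)/N-1\ge N\delta t$ of the times $s=\tau,\dots,t-1$. For one of these times, therefore, stage $s+1$ uses no thin arm. In particular it does not use $k$. By (iii), the $m$ arms it does use have means at least $\mu_k$, and none of them is thin.

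Thus every thin arm is matched or exceeded in mean by $m$ arms that are well sampled at time $t$. The $m$ largest means among the well-sampled arms are therefore $\mu_1,\dots,\mu_m$. Step B now follows from (i).

**Step C :** *For every $n\ge t_0$,*
$$\sum_{s\le n}r_s\le m(\mu_1-\mu_N)\tau'+\sum_{j\ m\text{-worst}}(\mu_m-\mu_j)\,\#\{a:U_{ja}(K_n)>\eta\}. \tag{5.1}$$

The first term bounds the loss of the first $\tau'$ stages. Let $\tau'\le t<n$. By Step B, $r_{t+1}=0$ unless an $m$-worst arm $j$ replaces the weakest leader, in which case $r_{t+1}=\mu_m-\mu_j$. Also $\mu_t^*\ge\mu_m-\varepsilon$, so
$$b_t>\mu(\eta). \tag{5.2}$$
The replacement therefore requires $U_{ja}(K_n)\ge U_{ja}(K_t)>\eta$ for $a=T_t(j)$. Playing arm $j$ increases $T_t(j)$, so each $a$ occurs at most once. This proves (5.1).

Take expectations in (5.1). Since $E\tau'<\infty$ and $\log K_n\sim\log n$, (2.4) and Theorem 4.1(2) give
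$$\limsup_{n\to\infty}\frac{R_n(C)}{\log n}\le\sum_{j\ m\text{-worst}}\frac{\mu_m-\mu_j}{I(\theta_j,\eta)}.$$
Let $\eta\uparrow\lambda$ and use (2.1). ∎

## 6. Isolated parameter values

Now let $\Theta$ be arbitrary. Theorem 3.1 already covers this case. The rule of [1, Part I, §7] uses a margin $\gamma(t)\downarrow0$, of which we need only that
$$\sum_tP_\theta\Big\{\max_{\delta t\le a\le t}|\bar Y_a-\mu(\theta)|>\gamma(t)\Big\}<\infty\qquad\text{for all }\theta\in\Theta. \tag{6.1}$$
This is implied by the condition in [1] that the terms be $O(t^{-1}(\log t)^{-q})$ for some $q>1$. Under the fourth moment assumption made there, $\gamma(t)=\kappa t^{-\alpha}$ qualifies for any $\kappa>0$ and $0<\alpha<1/4$. Indeed, (4.3) with $3x=\delta t\gamma(t)$ and Markov's inequality bound the terms by $O(t^2/x^4)=O(t^{4\alpha-2})$.

The only change to the rule is in the bar, which becomes
$$b_t=\inf\{\mu(\theta):\theta\in\Theta,\ \mu(\theta)>\mu_t^*+\gamma(t)\}. \tag{6.2}$$
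If this set is empty, the leaders are played.

**Theorem 6.1 :** Under (2.1), (4.1), (4.2) and (6.1), the rule with bar (6.2) is asymptotically efficient for every $\Theta$.

**Proof :** Take $\varepsilon>0$ so that unequal means differ by more than $2\varepsilon$. Increase the $\tau$ of Step A by a constant so that $\gamma(s)\le\varepsilon$ for $s\ge\tau$. Then (ii) still holds, because $\mu_k>\mu_s^*+\varepsilon$ puts $\mu_k$ in the set in (6.2). Hence (iii) and Step B hold too.

Set aside the times $t\ge\tau'$ at which $\mu_t^*+\gamma(t)<\mu_m$. The weakest leader is well sampled and has mean $\mu_m$, so (6.1), summed over the arms, shows that the number of these times has finite mean. They add $O(1)$ to the regret.

At every other time $t\ge\tau'$, each $\theta$ occurring in (6.2) exceeds $\theta_m$. If $\lambda=\infty$, there is no such $\theta$, so $r_{t+1}=0$ and the regret is bounded. If $\lambda<\infty$, then $b_t\ge\mu(\lambda)$. Thus (5.2) holds for every $\eta<\lambda$, and we finish as in Step C. ∎

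## 7. Markovian rewards

Let the successive rewards of an arm form a Markov chain on a finite subset of $\mathbb R$, with positive initial probabilities $p(x,\theta)$ and irreducible transition matrix $P(x,y,\theta)$. The set of possible transitions does not depend on $\theta$. With $\pi(x,\theta)$ the stationary distribution, define
$$\mu(\theta)=\sum_xx\,\pi(x,\theta),\qquad I(\theta,\eta)=\sum_{x,y}\pi(x,\theta)P(x,y,\theta)\log\frac{P(x,y,\theta)}{P(x,y,\eta)}.$$
As before, $\mu$ is strictly increasing and (2.1) holds. The statistics are built from $L_a(\theta)=\prod_{b=2}^aP(Y_{b-1},Y_b,\theta)$, and (4.1) now means that $\log P(x,y,\theta)$ is concave in $\theta$. This includes the setting of [1, Part II].

**Lemma 7.1 :** Fix $\theta$ and a real function $\varphi(x,y)$ with stationary mean $\bar\varphi=\sum_{x,y}\pi(x)P(x,y)\varphi(x,y)$. Then
$$V_a=\sum_{b=2}^a\varphi(Y_{b-1},Y_b)-a\bar\varphi$$
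stays within a constant of a mean-zero martingale with bounded increments. Moreover, for some constant $A$ and all $x>0$ and $t\ge1$,
$$P_\theta\Big\{\max_{a\le t}|V_a|>x\Big\}\le Ae^{-x^2/(At)}. \tag{7.1}$$

**Proof :** By irreducibility, the range of $u\mapsto u-Pu$ consists of all functions of $\pi$-mean zero. So there is a $u$ with
$$u(x)-Pu(x)=\sum_yP(x,y)\varphi(x,y)-\bar\varphi.$$
The variables $\varphi(Y_{b-1},Y_b)-\bar\varphi+u(Y_b)-u(Y_{b-1})$, $b\ge2$, are then martingale differences, bounded by some $B$. Their partial sums $M_a$ stay within a constant of $V_a$. The Azuma–Hoeffding inequality $P\{\max_{a\le t}|M_a|\ge x\}\le2e^{-x^2/(2B^2t)}$ gives (7.1). ∎

**Theorem 7.1 :** Theorems 3.1, 5.1 and 6.1 hold for Markovian rewards. Condition (6.1) is satisfied by $\gamma(t)=\kappa t^{-\alpha}$ for any $\kappa>0$ and $0<\alpha<1/2$.

**Proof :** Apply Lemma 7.1 with $\varphi(x,y)=y$, and with $\varphi(x,y)=\log[P(x,y,\theta)/P(x,y,\eta)]$ on the possible transitions. Its conclusions then hold for $a(\bar Y_a-\mu(\theta))$ and for $\Lambda_a(\theta,\eta)-aI(\theta,\eta)$. We check each place where successive rewards were taken to be independent.

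1. Identity (2.4) follows by stopping the first martingale at $T_t(j)$, which by (2.2) is a bounded stopping time given the rewards of the other arms.

2. By (7.1), $\Lambda_n/n\to I$ in probability. The initial distribution multiplies the last term of (3.2) by at most $\max_xp(x,\theta_j)/p(x,\eta)$, so that term still tends to zero.

3. Lemma 4.2 follows from (7.1) and the pathwise inequality (4.4). Condition (6.1) follows from (7.1) with $x=\delta t\gamma(t)$.

4. Under $P_\theta$, $W_a(\theta)$ is still a mixture of likelihood ratio martingales starting at $1$, as Theorem 4.1(1) requires.

The rest of §3–6 applies without change. ∎
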